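# Nested Optimal Policies for Random Walks, Birth and Death Processes and Queues with Unordered Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk on the nonnegative integers is controlled by selecting, at each location, a pair $(p,q)$ of positive up and down probabilities from a finite menu of $m$ pairs. There is a cost for the pair and a holding cost for the location. No order is assumed on the menu, and an optimal policy may then abandon an action and later return to it. We determine the patterns in which this can happen. Suppose the holding cost is linear, ties are broken by a fixed priority, and the criterion is discounted cost, or average cost with $p<q$ for some pair. Then between two uses of one action, only actions with a smaller ratio $p/q$ are used. Hence the level sets of the optimal policy form a noncrossing partition, and for $m\ge2$ there are at most $2m-3$ switches. Every noncrossing partition with finitely many blocks, one of them a half-line, occurs for some menu. Under the average criterion, a strictly increasing unbounded holding cost $h$ with $h(i+1)/h(i)\to1$ yields noncrossing policies for all menus if and only if its increments are log-concave. On a finite state space, with linear holding cost, the average criterion and $p\le q$ for all pairs, the partitions that occur are exactly the noncrossing ones. The results carry over to birth and death processes and M/M/1 queues.

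**Key Words:** Random walk, birth and death process, M/M/1 queue, Markov decision process, noncrossing partition, Davenport–Schinzel sequence.

## 1. Introduction

Consider an M/M/1 queue that can be run in any of $m$ modes, each with its own arrival rate, service rate and operating cost. Customers in the system incur a holding cost, and the mode may be changed whenever the queue length changes. Serfozo [11] showed that a monotone policy is optimal if the holding cost is convex and increasing and the modes can be listed so that arrival rates fall while service rates rise. Many menus admit no such list, since one mode may speed up both arrivals and services. A mode can then be optimal at two queue lengths and not in between. Section 6 has an example with linear holding cost whose only optimal policy is $1,2,1,3,3,\dots$. The question is what can be said when nothing is assumed about the order of the menu. How often can an optimal policy return to a mode, and in what patterns?

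We answer this for Serfozo's controlled random walk, whose actions are pairs $(p_a,q_a)$ of step probabilities. He asked whether his order could be weakened to an order by the ratios $p_a/q_a$, and expected that it could not. It turns out that the ratios govern a different structure: they determine how the actions are *nested*.

In Section 3 we show that between two uses of an action, the optimal policy uses only actions with smaller ratios. Thus no two actions occur in the order $a\dots b\dots a\dots b$. This holds for linear holding costs under either criterion, and for holding costs with log-concave increments under the average criterion. In Section 4 we prove two converses. For linear holding costs, every partition allowed by Section 3 is produced by some menu. For average costs, log-concavity cannot be weakened. Section 5 treats a finite state space, where Serfozo observed that even his ordered menus can have nonmonotone optimal policies. Section 6 covers continuous time.

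The analysis rests on representing the states as points of a plane in which each action is optimal on a convex set. We show that these points lie on a concave polygon (Proposition 3.3), and then compare the polygon with its chords.

Earlier work on this model seeks monotone policies; see Crabill [3], Lippman [7], Stidham and Weber [13], George and Harrison [5], and Ata and Shneorson [1]. Treating the optimality equation as a first order recursion for the value differences is a familiar device from that literature. The closest result we know for unordered actions concerns a reflected diffusion with two drift–variance modes, discounted linear holding cost and no mode costs. There one switching point suffices (see Atar, Castiel and Reiman [2, Proposition 2.5]). Miao [8] studies a class of finite horizon diffusion problems in which each action occupies a single interval. We know of no earlier description of the returns of an optimal policy for an arbitrary menu. The combinatorial facts we use are due to Davenport and Schinzel [4] and Kreweras [6].

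## 2. Preliminaries

A *menu* consists of actions $a\in\{1,\dots,m\}$ with probabilities $p_a,q_a>0$, $p_a+q_a\le1$, and real costs $c(a)$. We write $\rho_a=p_a/q_a$. When action $a$ is taken at location $i$, the cost $c(a)+h(i)$ is incurred. The walk then moves up with probability $p_a$, moves down with probability $q_a$, and otherwise stays put. At $0$ the downward step is suppressed.

As in [11], a policy is a map $f$ from states to actions, a prime denotes the difference $h'(i)=h(i+1)-h(i)$, and increasing and decreasing are meant weakly. On the infinite state space we always assume:

**(H)** $h$ is strictly increasing, $h(i)\to\infty$, and $h(i+1)/h(i)\to1$.

A policy is optimal if it minimizes, from every initial state, the expected $\alpha$-discounted cost ($0<\alpha<1$) or the upper limit of the expected average cost. Under the average criterion we always assume that $p_a<q_a$ for some $a$. When $h$ is linear, a change of units lets us take $h(i)=i$.

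A *switch* of $f$ is an $i$ with $f(i+1)\ne f(i)$. We call $f$, or the partition into its level sets, *noncrossing* if there are no $i<j<k<l$ with $f(i)=f(k)\ne f(j)=f(l)$.

Put $\beta=(1-\alpha)/\alpha$ for discounted costs and $\beta=0$ for average costs. Both optimality equations can be written as

$$\min_a\{t_i+c(a)+p_aD_i-q_aD_{i-1}\}=0,\qquad i\ge0, \tag{2.1}$$

$$t_{i+1}-t_i=h'(i)-\beta D_i,\qquad i\ge0, \tag{2.2}$$

with $D_{-1}=0$. In the discounted case $D_i=\alpha V'(i)$ and $t_i=h(i)-(1-\alpha)V(i)$, where $V$ is the value function. In the average case $t_i=h(i)-\gamma$ for a constant $\gamma$. The expression in braces is the *slack* of $a$ at $i$, and $a$ is *conserving* at $i$ if its slack is zero.

**Proposition 2.1.** Consider solutions of (2.1), (2.2) with $D_{-1}=0$.

(a) For discounted costs and $h(i)=i$, there is a solution with $0\le\beta D_i<1$.

(b) For average costs, there is a solution with $0\le D_i=O(h(i))$.

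(c) In case (a), take any solution with $D$ bounded. In case (b), take any solution with $D_i=O(h(i))$ and $D_i\ge0$ for large $i$. Then a policy is optimal if and only if it is conserving at every state.

*Proof.* By (H), $h(i)=O(\theta^i)$ for each $\theta>1$. Since the steps have size at most one, the standard discounted theory applies [9, Section 6.10]. Thus $V$ is the unique solution of the optimality equation with this growth, value iteration converges to it, and the optimal policies are the conserving ones. This gives (c) for discounted costs, because $(i-t_i)/(1-\alpha)$ solves the optimality equation and grows at most linearly.

One transition under $a$ turns a function $W$ into a function with differences
$$p_aW'(i+1)+(1-p_a-q_a)W'(i)+q_aW'(i-1),\qquad\text{where } W'(-1)=0.$$
Value iteration therefore gives $V'\ge0$, and also $V'\le1/(1-\alpha)$ when $h(i)=i$. In the latter case $0\le\beta D_i\le1$. Suppose $i$ is the first state with $\beta D_i=1$. Then $t_{i+1}=t_i$ and $D_{i-1}<D_i\ge D_{i+1}$, so an action conserving at $i$ has negative slack at $i+1$. This is impossible, which proves (a).

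For (b) we let the discount vanish, as in Sennott [10]. Adding constants, assume $c\ge0$ and $h\ge1$, so that $t_i\le h(i)$ in each discounted problem. Choose $e$ with $\rho_e<1$. By (2.1),
$$D_{i-1}\le (h(i)+c(e))/q_e+\rho_eD_i.$$
Iterating this and using (H) yields
$$0\le D_{i-1}\le q_e^{-1}\sum_{k\ge0}\rho_e^k\,[h(i+k)+c(e)]\le Ch(i),$$
with $C$ independent of $\alpha$. Equation (2.1) at $0$ then bounds $t_0$. A subsequential limit as $\alpha\to1$ is the required solution.

It remains to prove (c) for average costs. Given $f$, let $w_0=1$ and $w_{i+1}=w_ip_{f(i)}/q_{f(i+1)}$, and let $\xi_i\ge0$ be the slack of $f(i)$ at $i$. Telescoping gives
$$\sum_{i\le n}w_i[h(i)+c(f(i))-\gamma]=\sum_{i\le n}w_i\xi_i-w_np_{f(n)}D_n. \tag{2.3}$$
If $\sum w_ih(i)=\infty$, then either the walk is not positive recurrent or its stationary holding cost is infinite. In both cases its average cost is infinite. Otherwise $w_nD_n\to0$, and the average cost is $\gamma+\sum w_i\xi_i/\sum w_i$. Finally, if $f$ is conserving, then (2.3) is nonpositive for large $n$. Since $h\to\infty$, this forces $\sum w_ih(i)<\infty$. ∎

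Now associate with each state a point, and with each action an affine function on the plane:
$$P_i=(t_i,D_i),\qquad \varphi_a(t,y)=\frac{t+c(a)+p_ay}{q_a},\qquad \Phi=\min_a\varphi_a.$$
Then (2.1) says that
$$D_{i-1}=\Phi(P_i), \tag{2.4}$$
and the conserving actions at $i$ are those that attain this minimum.

## 3. Nested Optimal Policies for Random Walks

In this section $f$ is the optimal policy that selects the largest conserving action. The numbering of the actions is arbitrary and serves only to break ties.

**Theorem 3.1.** Suppose one of the following holds.

**(D)** Costs are discounted and $h$ is linear.

**(A)** Costs are averaged and $h'(i)^2\ge h'(i-1)h'(i+1)$ for all $i\ge1$.

If $i<k<j$, $f(i)=f(j)=a$ and $f(k)=b\ne a$, then
$$p_b/q_b<p_a/q_a\qquad\text{and}\qquad q_b<q_a. \tag{3.1}$$
Consequently $f$ is noncrossing and has at most $2m-2$ switches.

**Theorem 3.2.** Suppose $h$ is linear, under either criterion.

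(a) In the situation of Theorem 3.1, we also have $q_b-p_b>q_a-p_a$.

(b) The set of states at which $f$ uses its eventual action is a half-line. Hence $f$ has at most $2m-3$ switches if $m\ge2$.

Thus the uses of the actions are arranged like matched parentheses. An inner action is slower in both directions than the action surrounding it. For linear $h$ it also has the stronger drift toward zero. When $m=2$ and $h$ is linear, a single threshold is optimal for any two pairs and any action costs. Condition (A) covers $h(i)=i^r$ for all real $r\ge1$, since $h'(i)=\int_i^{i+1}rx^{r-1}dx$ is a moving average of a log-concave function.

The proofs are based on the shape of the polygon $P_0P_1P_2\cdots$. By (2.2) and Proposition 2.1, the numbers $J_i=t_{i+1}-t_i$ are positive. Define
$$s_i=\frac{D_{i+1}-D_i}{J_i},\qquad z_i=\frac{D_i-D_{i-1}}{J_i},\qquad \ell_a(s)=\frac{1+p_as}{q_a}.$$
Here $s_i$ is the slope of the side $P_iP_{i+1}$. We have $\Phi(P_{i+1})-\Phi(P_i)=J_iz_i$ and $\varphi_a(P_{i+1})-\varphi_a(P_i)=J_i\ell_a(s_i)$. Therefore
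$$z_i\le\ell_a(s_i)\ \text{ if $a$ is conserving at } i,\qquad z_i\ge\ell_a(s_i)\ \text{ if $a$ is conserving at } i+1. \tag{3.2}$$

Under (D) we have $J_i=J_{i-1}(1-\beta s_{i-1})$, so all slopes are less than $1/\beta$. Under (A) we have $J_i=h'(i)$. Thus for $i\ge1$,
$$z_i=\psi_i(s_{i-1}),\qquad \psi_i(s)=\begin{cases}s/(1-\beta s)&\text{under (D)},\\ s\,h'(i-1)/h'(i)&\text{under (A)}.\end{cases} \tag{3.3}$$
For $0<s<1/\beta$ (with $1/0=\infty$), the ratio $\psi_i(s)/s$ is increasing in $s$ and in $i$. This is where log-concavity is used.

For linear $h$, every $\psi_i$ equals $\psi(s)=s/(1-\beta s)$ under either criterion. Applying (3.2) twice to an action conserving at $i+1$ then gives
$$s_i>s_{i+1}\ \Longrightarrow\ z_i>z_{i+1}\ \Longrightarrow\ s_{i-1}>s_i\qquad(i\ge1). \tag{3.4}$$

**Proposition 3.3.** Under (D) or (A), the slopes $s_i$ are positive and decreasing in $i$.

*Proof.* Suppose $s_{i-1}\le0$ for some $i\ge1$. Then $z_i\le0$, and (3.2) gives $s_i\le-1/p_a\le-1$ for some $a$. By induction, $s_j\le-1$ for all $j\ge i$. Moreover $t_j\to\infty$. Under (A) this follows from (H), and under (D) it holds because $J_j=1-\beta D_j$ is increasing for $j\ge i$. Hence $D_j\to-\infty$, contrary to Proposition 2.1. So all slopes are positive.

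Now suppose $s_{i-1}<s_i$, and let $a$ be conserving at $i+1$. By (3.2) and (3.3),
$$\ell_a(s_i)\le\psi_i(s_{i-1}),\qquad \ell_a(s_{i+1})\ge\psi_{i+1}(s_i)\ge\psi_i(s_i).$$
The first inequality shows that $\psi_i(s_{i-1})\ge\rho_as_i\ge\rho_as_{i-1}$. Subtracting the two inequalities, and using that $\psi_i(s)/s$ is increasing, we get
$$\rho_a(s_{i+1}-s_i)\ \ge\ \psi_i(s_i)-\psi_i(s_{i-1})\ \ge\ (s_i-s_{i-1})\frac{\psi_i(s_{i-1})}{s_{i-1}}\ \ge\ \rho_a(s_i-s_{i-1}).$$
By induction, all later increments of the slopes are at least $s_i-s_{i-1}>0$, so $s_j\to\infty$. Under (D) this contradicts $s_j<1/\beta$. Under (A) it gives $D_j/t_j\to\infty$, which contradicts $D_j=O(h(j))$. ∎

*Proof of Theorem 3.1.* Consider the affine function $G=\varphi_a-\varphi_b$. It is nonpositive at $P_i$ and $P_j$, and nonnegative at $P_k$. By the tie-breaking rule, $G(P_k)>0$ if $a>b$, while $G(P_i)<0$ and $G(P_j)<0$ if $a<b$. In either case,
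$$G(P_k)>G(Q)\quad\text{for every $Q$ on the segment } P_iP_j. \tag{3.5}$$

First take the point $Q$ with abscissa $t_k$. By Proposition 3.3, it lies at or below $P_k$. So (3.5) implies that the coefficient of $y$ in $G$, which is $\rho_a-\rho_b$, is positive.

Next take the point $Q$ with ordinate $D_k$. Since the polygon is increasing and concave, $Q$ lies at or to the right of $P_k$. So the coefficient of $t$ in $G$, which is $1/q_a-1/q_b$, is negative. This proves (3.1).

A crossing $a\dots b\dots a\dots b$ would give $\rho_b<\rho_a<\rho_b$, so $f$ is noncrossing. A finite sequence on $m$ symbols, with adjacent terms distinct and no subsequence $abab$, has length at most $2m-1$ [4]. Applying this to the runs of $f$ on initial segments bounds the number of switches. ∎

*Proof of Theorem 3.2.* Apply (3.2) to an action conserving at $l+1$, and use $s_l\ge s_{l+1}$. This gives
$$z_l\ge z_{l+1}=\psi(s_l)\ge s_l>0\qquad(l\ge0). \tag{3.6}$$

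(a) The slack of $a$ minus the slack of $b$ at state $l$ is
$$S_l=c(a)-c(b)+(p_a-p_b)D_l-(q_a-q_b)D_{l-1}.$$
We have $S_i\le0\le S_k$, and the tie-breaking rule prevents both from being zero. So $S_{l+1}>S_l$ for some $l$, that is, $(p_a-p_b)s_l>(q_a-q_b)z_l$. Since $q_a>q_b$, (3.6) yields $p_a-p_b>q_a-q_b$.

(b) By Theorem 3.1, $f$ is eventually equal to some action $e$. For large $i$, (3.2) and (3.3) give $\psi(s_{i-1})=\ell_e(s_i)$. Hence $\sigma=\lim s_i$ satisfies $\psi(\sigma)=\ell_e(\sigma)$. The function $\psi-\ell_e$ is convex and negative at $0$, so it is positive on $(\sigma,1/\beta)$.

Let $i$ be any state with $f(i)=e$. By (3.6) and (3.2), $\psi(s_i)\le z_i\le\ell_e(s_i)$, so $s_i\le\sigma$. As the slopes decrease to $\sigma$, the points $P_i,P_{i+1},\dots$ are collinear. If $f(k)\ne e$ for some $k>i$, choose $j>k$ with $f(j)=e$. Then $Q=P_k$ violates (3.5). Thus $e$ is used on a half-line. The other $m-1$ actions form at most $2m-3$ runs, and each run ends in one switch. ∎

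## 4. Random Walks with Prescribed Optimal Policies

The next two results show that Section 3 gives all the restrictions on the level sets for linear holding costs, and that condition (A) is exact.

**Theorem 4.1.** Let $h$ be linear, and fix any discount factor or the average criterion. Let $n\ge1$ and let $\mathcal P$ be a noncrossing partition of $\{0,\dots,n-1\}$. Then there is a menu of $|\mathcal P|+1$ actions, all with $p_a<q_a$, that has a unique optimal policy. The level sets of this policy are the blocks of $\mathcal P$ and the half-line $\{n,n+1,\dots\}$.

**Theorem 4.2.** Suppose $h$ satisfies (H), and $h'(k)^2<h'(k-1)h'(k+1)$ for some $k\ge1$. Then there is a menu of three actions, all with $p_a<q_a$, for which every average optimal policy satisfies
$$f(k-1)=f(k+1)\ne f(k)=f(k+2).$$

*Remarks.* In Theorem 4.1, take $n=2m-3$, put the even states in one block, and make the odd states singletons. This gives $m$ actions and $2m-3$ switches, so the bound in Theorem 3.2 is attained. For $m\ge3$ this policy is not monotone under any numbering of the actions. In particular, numbering by $p_a/q_a$ does not help, as Serfozo expected.

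Theorem 4.2 applies to the convex cost $h(i)=i^3+10i$, whose first increments are $11,17,29$. So convexity, the usual hypothesis for monotone policies, does not prevent crossings.

Both theorems are proved by splitting one action into several nearby ones. The first lemma says how to split, and the second shows that the splitting can be carried out.

**Lemma 4.3.** Let $Q_0,\dots,Q_{n-1}$ have strictly increasing abscissae and strictly decreasing successive slopes. Let $\mathcal P$ be a noncrossing partition of their indices. Then there are affine functions $A_B$, $B\in\mathcal P$, such that for each $i$ the block containing $i$ is the unique minimizer of $A_B(Q_i)$.

*Proof.* Let $I_B=[\min B,\max B]$. The points with indices in $I_B$ are consecutive vertices of a convex polygon. So there is an affine $L_B$ that is negative at these points and positive at the others. Put
$$A_B=\sum_{C:\ I_C\supseteq I_B}L_C.$$
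Let $i\in B$. Because $\mathcal P$ is noncrossing, $i\in I_C$ if and only if $I_C\supseteq I_B$. Hence $A_B(Q_i)$ is the sum of exactly the negative numbers among the $L_C(Q_i)$. Any other block sums over a different set of $C$'s, since $B$ is the member of its set with the smallest interval. None of the $L_C(Q_i)$ is zero, so that sum is strictly larger. ∎

**Lemma 4.4.** Assume $\beta=0$ or $h(i)=i$. Consider two actions $0$ and $*$, with $p_0+q_0<1$, $p_0<q_0$ and $p_*<q_*$. Take a solution of (2.1), (2.2) in which $D_{-1}$ need not vanish, but $\beta D_{-1}<1$. Suppose the following conditions hold for some $n\ge1$ and $\delta>0$.

(i) If $\beta>0$, then $D$ is bounded. If $\beta=0$, then $D_i\to\infty$ and $D_i=O(h(i))$.

(ii) Action $0$ is the only conserving action at each $i<n$.

(iii) $\varphi_0(P_i)-\varphi_*(P_i)\ge\delta(1+|P_i|)$ for $i\ge n$.

Given affine functions $A_1,\dots,A_r$, there is a menu $\{1,\dots,r,*\}$, with $p_a<q_a$ throughout, whose optimal policies all have the following properties. They select $*$ exactly at the states $i\ge n$, and they select $b$ at each $i<n$ where $b$ is the unique minimizer of $A_b(P_i)$.

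*Proof.* Replace action $0$ by the actions defined by $\varphi_b=\varphi_0+\varepsilon A_b$. For small $\varepsilon>0$, these correspond to admissible triples $(p_b,q_b,c(b))$ close to $(p_0,q_0,c(0))$.

Keep $P_i$ for $i\ge n-1$. By (iii), $*$ is still the unique minimizer in (2.4) at every $i\ge n$ when $\varepsilon$ is small. Recompute $P_{n-2},\dots,P_0$ and $D_{-1}$ downward from (2.4) and (2.2). These finitely many quantities are continuous in $\varepsilon$, and equal their old values at $\varepsilon=0$. So for small $\varepsilon$ the conserving actions are as asserted, and $\kappa=1-\beta D_{-1}>0$.

To restore the boundary condition, make the replacements
$$D_i\mapsto\frac{D_i-D_{-1}}{\kappa},\qquad t_i\mapsto\frac{t_i}{\kappa},\qquad c(a)\mapsto\frac{c(a)+(p_a-q_a)D_{-1}}{\kappa}.$$
Every slack is divided by $\kappa$. Equation (2.2) is preserved, since $\kappa=1$ when $\beta=0$, and $h'\equiv1$ otherwise. Now $D_{-1}=0$, and Proposition 2.1(c) applies. ∎

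*Proof of Theorem 4.1.* Take $(p_0,q_0)=(1/8,1/4)$ and $(p_*,q_*)=(1/8,1/2)$. The function $\psi-\ell_*$ is negative at $0$ and tends to $\infty$ as $s\uparrow1/\beta$, so it has a root $\sigma\in(0,1/\beta)$. Put $c(*)=-q_*\psi(\sigma)$ and $t_{n-1}=0$, and for $i\ge n-1$ define
$$D_i=\sigma t_i,\qquad t_{i+1}=1+(1-\beta\sigma)t_i.$$
Then (2.2) holds for these $i$, with $J_i=(1-\beta\sigma)^{i-n+1}>0$ and $s_i=\sigma$. For $i\ge n$,
$$\varphi_*(P_i)=\psi(\sigma)(t_i-1)=\sigma t_{i-1}=D_{i-1}.$$

Both coefficients of the affine function $\varphi_0-\varphi_*$ are positive. Choose $c(0)$ so that this function is negative at $P_{n-1}$ and positive at $P_n$. Conditions (i) and (iii) of Lemma 4.4 then hold.

Define the remaining points and $D_{-1}$ downward by (2.4) and (2.2). If $J_i>0$ and $s_i>0$, then $z_i>0$ by (3.2). So $D_{i-1}<D_i$ and $1-\beta D_{i-1}\ge J_i>0$. By downward induction, both coordinates of $P_i$ increase strictly with $i$, and $\beta D_{-1}<1$. This gives (ii).

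Action $*$ is conserving at $n$ but not at $n-1$, so $z_{n-1}>\ell_*(\sigma)=\psi(\sigma)$. If $n\ge2$, it follows that $s_{n-2}>\sigma=s_{n-1}$, and (3.4) gives $s_0>\dots>s_{n-1}$. Apply Lemma 4.3 to $P_0,\dots,P_{n-1}$, and use the resulting functions in Lemma 4.4. ∎

*Proof of Theorem 4.2.* For $M>2$, $0<\eta<1$ and $h(k+2)<\tau<h(k+3)$, define two actions by
$$\varphi_0=Mt+\eta y,\qquad \varphi_*=2t+(M-2)\tau+\eta y.$$
Their probabilities are $(\eta/M,1/M)$ and $(\eta/2,1/2)$. Let $F(t)=\min\{Mt,\,2t+(M-2)\tau\}$. Then
$$t_i=h(i),\qquad D_i=\sum_{j\ge0}\eta^jF(h(i+1+j))\quad(i\ge-1)$$
solves (2.1) and (2.2). By (H), $D_i\to\infty$ and $D_i=O(h(i))$. Since $\varphi_0-\varphi_*=(M-2)(t-\tau)$, the hypotheses of Lemma 4.4 hold with $n=k+3$.

As $\eta\to0$, the slopes $s_{k-1}$, $s_k$, $s_{k+1}$ converge respectively to
$$M\frac{h'(k)}{h'(k-1)},\qquad M\frac{h'(k+1)}{h'(k)},\qquad \frac{M(\tau-h(k+2))+2(h(k+3)-\tau)}{h'(k+1)}.$$
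The first limit is less than the second, by hypothesis. The third is less than the first if $\tau$ is close to $h(k+2)$ and $M$ is large. Fix such $\tau$ and $M$, and then take $\eta$ so small that $s_{k+1}<s_{k-1}<s_k$.

Now $P_k$ and $P_{k+2}$ lie strictly below the line through $P_{k-1}$ and $P_{k+1}$. Lowering this line slightly gives an affine $A$ that is negative at $P_{k-1},P_{k+1}$ and positive at $P_k,P_{k+2}$. Apply Lemma 4.4 with $A_1=A$ and $A_2=-A$. ∎

## 5. Random Walks with a Finite State Space

Now restrict the walk to $\{0,\dots,N\}$, $N\ge1$, by suppressing the upward step at $N$. The second inequality in (3.1) is not claimed here, but the nesting by ratios survives.

**Theorem 5.1.** Suppose $h$ is linear and costs are averaged.

(a) Suppose $p_a\le q_a$ for all $a$, and let $f$ select the largest conserving action. If $i<k<j$ and $f(i)=f(j)=a\ne b=f(k)$, then $\rho_b<\rho_a$. Hence $f$ is noncrossing and has at most $2m-2$ switches.

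(b) Every noncrossing partition of $\{0,\dots,N\}$ consists of the level sets of the unique optimal policy for some menu with $p_a<q_a$ for all $a$.

As the menu varies over those in (a), the number of partitions that occur is therefore the Catalan number $\frac1{N+2}\binom{2N+2}{N+1}$, which counts the noncrossing partitions of $N+1$ points [6]. The bound $2m-2$ is attained when $N=2m-2$, the even states form one block, and the odd states are singletons.

*Proof.* Every policy gives an irreducible finite chain. So (2.1) has a solution on $\{0,\dots,N\}$ with $t_i=i-\gamma$ and $D_{-1}=D_N=0$ [9, Section 8.4]. For any such solution, (2.3) with $n=N$ shows that the optimal policies are the conserving ones. Relations (3.2)–(3.4) hold wherever their terms are defined, with $\psi(s)=s$.

(a) We first check that $D_{N-1}\ge0$. Otherwise $\Phi(t_N,0)<0$, and hence $\Phi(t_i,0)<0$ for all $i$. Downward induction in (2.4) would then give $D_{-1}<0$, which is false.

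Thus $s_{N-1}=-D_{N-1}\le0$. If $N\ge2$ and $e$ is conserving at $N$, then
$$s_{N-2}=z_{N-1}\ge 1/q_e+\rho_es_{N-1}>s_{N-1},$$
because $\rho_e\le1$. By (3.4), the slopes are strictly decreasing. The part of the proof of Theorem 3.1 that gives $\rho_b<\rho_a$ uses only concavity of the polygon, so it applies here. The remaining assertions follow as before.

(b) Start with the single action $(p_0,q_0)=(1/8,1/4)$, $c(0)=0$, and let $\gamma_0$ be its average cost. By the proof of (a), its points $P_0,\dots,P_N$ satisfy the hypotheses of Lemma 4.3. Take the functions $A_B$ from that lemma, and consider the menu $\varphi_B=\varphi_0+\varepsilon A_B$.

For a trial value $\gamma$, put $t_i=i-\gamma$ and $D_N=0$, and compute downward by (2.4). The resulting $D_{-1}$ is continuous in $(\gamma,\varepsilon)$. At $\varepsilon=0$ it is strictly decreasing in $\gamma$ and vanishes at $\gamma_0$. So for small $\varepsilon$ it has a zero $\gamma_\varepsilon$, with $\gamma_\varepsilon\to\gamma_0$. The corresponding points converge to $P_0,\dots,P_N$. For small $\varepsilon>0$, the only conserving action at $i$ is therefore the block containing $i$. ∎

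## 6. Controlled Birth and Death Processes

Consider a birth and death process in which action $a$ has birth rate $\lambda_a>0$ and death rate $\mu_a>0$, and cost accrues at rate $c(a)+h(i)$. Choose $\Lambda\ge\max_a(\lambda_a+\mu_a)$. By uniformization [7], [12], the process has the same optimal policies as the walk with
$$p_a=\lambda_a/\Lambda,\qquad q_a=\mu_a/\Lambda.$$
A discount rate $r>0$ corresponds to $\alpha=\Lambda/(\Lambda+r)$. Conversely, every menu of probabilities is a menu of rates, with $\Lambda=1$. This yields the following.

**Corollary 6.1.** Theorems 3.1, 3.2, 4.1, 4.2 and 5.1 hold for controlled birth and death processes under the same hypotheses, with $(\lambda_a,\mu_a)$ in place of $(p_a,q_a)$.

On the infinite state space, a reward $R$ for each birth is covered by replacing $c(a)$ with $c(a)-\lambda_aR$. We close with the queue mentioned in Section 1.

**Example.** An M/M/1 queue has holding cost $h(i)=15i$ and three modes, and costs are averaged. Take $\Lambda=20$ and $\gamma=20$, and let $D_0=100$, $D_1=180$, and $D_i=180+20i$ for $i\ge2$. The modes and their slacks are as follows.

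| Mode | $(\lambda,\mu)$ | $c$ | $i=0$ | $i=1$ | $i=2$ | $i\ge3$ |
|---|---|---|---|---|---|---|
| 1 | (4, 6) | 0 | **0** | 1 | **0** | $13i-32$ |
| 2 | (1, 4) | 16 | 1 | **0** | 1 | $12i-27$ |
| 3 | (1, 16) | 139 | 124 | 63 | 16 | **0** |

By Proposition 2.1(c), the unique optimal policy is $1,2,1,3,3,\dots$, with average cost $20$. It attains the bound of $2m-3=3$ switches. As Theorems 3.1 and 3.2 require, the inner mode 2 is slower than mode 1, has a smaller traffic intensity, and has a stronger drift toward zero.

Our results do not cover discounted costs with a nonlinear holding cost, or discounted costs on a finite state space.
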